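# A short proof of strong convergence of a modified subgradient extragradient method for a class of quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of strong convergence for the inertial viscosity subgradient extragradient method of Ofem, Mebawondu, Ugwunnadi, Işık and Narain. The operator is Lipschitz continuous and sequentially weakly continuous, the dual problem is solvable, the inertial perturbations are summable, and the viscosity parameters tend to zero with divergent sum. In addition, either the operator is quasimonotone on the whole space and has no feasible zero, or it is quasimonotone on the feasible set and every solution is a dual solution. The proof examines only the iterations that make little progress. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences. We remove a contradictory parameter condition from the original statement. An example shows that the statement then fails if the nonvanishing operator is assumed quasimonotone on the feasible set alone.

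**MSC:** 47H05; 47J20; 47J25; 65K15

**Keywords:** Variational inequality problem; Quasimonotone operator; Strong convergence; Viscosity method

## 1 Introduction

Let $\Psi$ be a nonempty closed convex set in a real Hilbert space $H$, and let $M:H\to H$ be continuous. The variational inequality problem asks for $g\in\Psi$ with

$$\langle Mg,h-g\rangle\ge0,\quad\forall h\in\Psi. \tag{1.1}$$

We write $S$ for its solution set and

$$S_D=\{g\in\Psi:\langle Mh,h-g\rangle\ge0,\ \forall h\in\Psi\}$$

for that of the dual problem. The set $S_D$ is closed and convex. Minty's classical argument gives $S_D\subset S$: replace $h$ by $g+s(h-g)$, divide by $s$, and let $s\downarrow0$.

Korpelevich's extragradient method [10] for (1.1) is

$$h_m=P_\Psi(g_m-\tau Mg_m),\qquad g_{m+1}=P_\Psi(g_m-\tau Mh_m). \tag{1.2}$$

Censor et al. [4] replaced its second projection by a projection onto a half-space. Dong et al. [5] combined this with the step length of the projection and contraction method of He [8]. Methods covering quasimonotone operators with $S_D\ne\emptyset$ were studied by Ye and He [21], Liu and Yang [11], and Alakoya et al. [1]. Ofem et al. [14] added to a scheme of the type in [5] an inertial term [16], the step size rule of Tan et al. [18], and a viscosity step [13]. Their main result, [14, Theorem 3.6], asserts strong convergence to a point of $S_D$.

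The usual proof of such a theorem starts from a descent estimate and has three further stages.

1. The whole sequence is shown to be bounded.
2. Weak cluster points are identified as in [11]. One distinguishes cases according to the behaviour of $\|Mh_m\|$ and $\langle Mh_m,y-h_m\rangle$, and moves the test point $y$ along the varying direction $Mh_m/\|Mh_m\|^2$. Case arguments of this kind remain in use [15, 19].
3. A recursion for the squared error is derived and resolved by the lemmas of Xu [20] and Maingé [12].

The shortest treatments of the last stage known to us use a combined sequence lemma, such as those of Saejung and Yotkaew [17] and He and Yang [9], or an abstract theorem such as that of Aoyama and Kohsaka [2]. These move the work into the quoted result.

Our proof omits the first stage and shortens the other two. For cluster points, one fixed direction suffices. For convergence, we keep only the indices at which the *unsquared* error, corrected by a summable tail, fails to drop by $\varepsilon b_m$, where $b_m$ is the viscosity parameter. At these indices $b_m$ cancels, and the single inequality (3.12) gives both the boundedness we need and the final error bound. No recursion has to be solved.

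The idea of inspecting the indices where descent fails is Maingé's [12]; see also [17] and [3, Lemma 3.1]. Our descent estimate is a compact form of the computation in [5, 14], with the step size argument of [11, 18]. Perturbing a test point to obtain a strict inequality is a classical device for quasimonotone operators [7].

Two points in the statement of [14, Theorem 3.6] need correction.

- Its condition $(C_3)$ requires both $b_m\to0$ and $b_m\ge b>0$, so the printed theorem is vacuous. We delete the lower bound, which the choice $b_m=1/(m+1)$ in [14, Sect. 4] also violates.
- Quasimonotonicity is defined on $H$ in [14, Definition 2.1] and used on $H$ in the proof of [14, Lemma 3.5], but condition $(C_7)$ mentions only $\Psi$.

With quasimonotonicity on $H$, we prove the full assertion. With quasimonotonicity only on $\Psi$, we prove it whenever $S=S_D$. For a nonvanishing operator, this includes every $\Psi$ that lies in no closed hyperplane. For arbitrary $\Psi$, this second reading is false.

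Section 2 lists the standard facts we use, and Sect. 3 contains the proof. Section 4 gives special cases and the counterexample, and Sect. 5 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 2.1** On a set $D\subset H$, the operator $M$ is

- *quasimonotone* if $\langle Mh,g-h\rangle>0$ implies $\langle Mg,g-h\rangle\ge0$ for all $g,h\in D$;
- *pseudomonotone* if $\langle Mh,g-h\rangle\ge0$ implies $\langle Mg,g-h\rangle\ge0$ for all $g,h\in D$;
- *sequentially weakly continuous* if $g_m\rightharpoonup g$ in $D$ implies $Mg_m\rightharpoonup Mg$.

**Lemma 2.2** ([6]) *The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive. A point $h\in K$ equals $P_Kg$ if and only if $\langle g-h,y-h\rangle\le0$ for all $y\in K$.*

We also use Banach's contraction principle and three facts about weak convergence: weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed.

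## 3 Main results

Our assumptions are numbered in parallel with $(C_1)$–$(C_7)$ of [14].

- $(A_1)$ $f:H\to H$ is a contraction with constant $c\in[0,1)$.
- $(A_2)$ $a_m\in[0,1]$, $\xi_m\ge0$, and $\sum_m(a_m+\xi_m)<\infty$.
- $(A_3)$ $b_m\in(0,1)$, $b_m\to0$, and $\sum_mb_m=\infty$.
- $(A_4)$ $S_D\ne\emptyset$.
- $(A_5)$ $M$ is Lipschitz continuous on $H$ with constant $L>0$.
- $(A_6)$ $M$ is sequentially weakly continuous on $\Psi$.
- $(A_7)$ Either **(a)** $M$ is quasimonotone on $H$ and $Mg\ne0$ for all $g\in\Psi$, or **(b)** $M$ is quasimonotone on $\Psi$ and $S=S_D$.

**Algorithm 3.1** ([14])

**Initialization:** Choose $g_0,g_1\in H$, $\tau_1>0$, $\mu\in(0,1)$, $\eta>1$ and $\rho\in(0,2/\eta)$. Choose $q_m\ge0$ with $\sum_mq_m<\infty$, and $p_m\ge1$ with $p_m\to1$. Repeat the following steps for $m=1,2,\dots$.

**Step 1:** Pick $\psi_m\ge0$ with $\psi_m\|g_m-g_{m-1}\|\le\xi_m$.

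**Step 2:** Put

$$t_m=(1-a_m)\big(g_m+\psi_m(g_m-g_{m-1})\big),\qquad h_m=P_\Psi(t_m-\tau_mMt_m). \tag{3.1}$$

**Step 3:** Put $k_m=P_{Z_m}(t_m-\rho\tau_m\delta_mMh_m)$, where

$$Z_m=\{y\in H:\langle t_m-\tau_mMt_m-h_m,y-h_m\rangle\le0\},$$

$$v_m=t_m-h_m-\tau_m(Mt_m-Mh_m),\qquad \delta_m=(1-\mu)\frac{\|t_m-h_m\|^2}{\|v_m\|^2},$$

with $\delta_m=1$ if $v_m=0$.

**Step 4:** Put

$$g_{m+1}=(1-b_m)k_m+b_mf(k_m), \tag{3.2}$$

$$\tau_{m+1}=\min\Big\{\frac{p_m\mu\|t_m-h_m\|}{\|Mt_m-Mh_m\|},\ \tau_m+q_m\Big\}, \tag{3.3}$$

where the fraction is read as $+\infty$ if $Mt_m=Mh_m$.

*Remark 3.2* Condition $(C_2)$ of [14] requires $\sum_m a_m<\infty$ and $\xi_m/a_m\to0$, so it implies $(A_2)$. We have dropped the stopping test and the uniform bound on $\psi_m$, and have defined $\delta_m$ when $v_m=0$. Every infinite sequence produced by the algorithm of [14] is therefore produced by Algorithm 3.1.

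Lemma 2.2 and the identity $t_m-\tau_mMt_m-h_m=v_m-\tau_mMh_m$ give

$$\Psi\subset Z_m=\{y\in H:\ \tau_m\langle Mh_m,y-h_m\rangle\ge\langle v_m,y-h_m\rangle\}. \tag{3.4}$$

Both lemmas below rest on this description of $Z_m$.

**Lemma 3.3** *Under $(A_5)$, the sequence $\{\tau_m\}$ has a positive limit, and there are $\kappa>0$ and $m_0$ such that, for all $g^*\in S_D$ and $m\ge m_0$,*

$$\|t_m-g^*\|^2-\|k_m-g^*\|^2\ge\kappa\big(\|t_m-k_m\|^2+\|t_m-h_m\|^2\big). \tag{3.5}$$

*Proof* By (3.3), $\tau_m\ge\min\{\tau_1,\mu/L\}$ and $\tau_m+\sum_{j\ge m}q_j$ is nonincreasing. Hence $\{\tau_m\}$ has a positive limit, and $\mu_m:=\mu p_m\tau_m/\tau_{m+1}\to\mu$. Since $\rho\eta<2$, there are $\gamma>0$ and $m_0$ with

$$\mu_m<1,\qquad 2(1-\mu_m)-\rho\eta(1-\mu)\ge\gamma,\qquad\forall m\ge m_0.$$

Fix $m\ge m_0$, put $\lambda=\rho\delta_m$, and omit the index from $t,h,k,v,\tau$. By (3.3), $\tau\|Mt-Mh\|\le\mu_m\|t-h\|$, so

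$$\langle v,t-h\rangle\ge(1-\mu_m)\|t-h\|^2,\qquad\|v\|\le2\|t-h\|.$$

In particular, $v=0$ only if $t=h$. Thus we always have $\lambda\|v\|^2=\rho(1-\mu)\|t-h\|^2$ and $\lambda\ge\rho(1-\mu)/4$.

Using in turn Lemma 2.2 with $g^*\in Z_m$, the definition of $S_D$, and (3.4) with $k\in Z_m$, we get

$$\langle t-k,k-g^*\rangle\ge\lambda\tau\langle Mh,k-g^*\rangle\ge\lambda\tau\langle Mh,k-h\rangle\ge\lambda\langle v,k-h\rangle.$$

Since $2\lambda\langle v,t-k\rangle\le\eta^{-1}\|t-k\|^2+\eta\lambda^2\|v\|^2$, it follows that

$$\begin{aligned}
\|t-g^*\|^2-\|k-g^*\|^2&=\|t-k\|^2+2\langle t-k,k-g^*\rangle\\
&\ge\|t-k\|^2-2\lambda\langle v,t-k\rangle+2\lambda\langle v,t-h\rangle\\
&\ge(1-\eta^{-1})\|t-k\|^2+\lambda\big[2(1-\mu_m)-\rho\eta(1-\mu)\big]\|t-h\|^2.
\end{aligned}$$

Take $\kappa=\min\{1-\eta^{-1},\ \gamma\rho(1-\mu)/4\}$. $\square$

**Lemma 3.4** *Assume $(A_5)$–$(A_7)$. If $h_m\rightharpoonup z$ and $t_m-h_m\to0$ along a subsequence, then $z\in S_D$.*

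*Proof* We work along the subsequence. Then $z\in\Psi$, $Mh_m\rightharpoonup Mz$ and $v_m\to0$. As $\lim\tau_m>0$, (3.4) yields

$$\liminf\,\langle Mh_m,y-h_m\rangle\ge0,\quad\forall y\in\Psi. \tag{3.6}$$

Let $y\in\Psi$ and $s\in(0,1)$. Under (a), put $y_s=y+sMz$. Under (b), we may suppose $z\notin S$. We then fix $x\in\Psi$ with $\langle Mz,z-x\rangle>0$ and put

$$y_s=[(1-s)y+sx]+s(z-x)=(1-s)y+sz\in\Psi.$$

Either way, $y_s$ is a point of $\Psi$ plus a vector $w$, independent of $m$, with $\langle Mz,w\rangle>0$. By (3.6),

$$\liminf\,\langle Mh_m,y_s-h_m\rangle\ge\langle Mz,w\rangle>0.$$

Quasimonotonicity gives $\langle My_s,y_s-h_m\rangle\ge0$ for large $m$. Letting $m\to\infty$ and then $s\downarrow0$, we obtain $\langle My,y-z\rangle\ge0$. $\square$

**Theorem 3.5** *Under $(A_1)$–$(A_7)$, every sequence $\{g_m\}$ produced by Algorithm 3.1 converges strongly to the unique point $g^*\in S_D\subset S$ satisfying $g^*=P_{S_D}f(g^*)$.*

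*Proof* The contraction $P_{S_D}\circ f$ has a unique fixed point $g^*$. With $u=f(g^*)-g^*$, Lemma 2.2 gives

$$\langle u,z-g^*\rangle\le0,\quad\forall z\in S_D. \tag{3.7}$$

Put $d_m=\|g_m-g^*\|$ and $e_m=\xi_m+a_m\|g^*\|$. Then $\sum_me_m<\infty$, and (3.1) gives

$$\|t_m-g^*\|\le d_m+e_m. \tag{3.8}$$

Fix $\varepsilon>0$ and define

$$r_m=d_m+\sum_{j\ge m}e_j,\qquad I=\{m\ge m_0:\ r_{m+1}>r_m-\varepsilon b_m\}.$$

The set $I$ is infinite, because $r_m\ge0$ and $\sum_mb_m=\infty$. For $m\ge m_0$ outside $I$ we have $r_{m+1}\le r_m$. Hence $r_n\le r_{m+1}$ whenever $m$ is the last element of $I$ below $n$. Since $r_n-d_n\to0$,

$$\limsup_{n\to\infty}d_n\le\ell:=\limsup_{m\in I}d_{m+1}. \tag{3.9}$$

From now on $m\in I$, and all limits are taken along $I$. The definition of $I$ says that $d_m+e_m<d_{m+1}+\varepsilon b_m$. So (3.5) and (3.8) give

$$\|k_m-g^*\|\le\|t_m-g^*\|\le d_{m+1}+\varepsilon b_m. \tag{3.10}$$

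By (3.2) and (3.10),

$$\begin{aligned}
\|g_{m+1}-g^*-b_mu\|&=\|(1-b_m)(k_m-g^*)+b_m(f(k_m)-f(g^*))\|\\
&\le\big(1-(1-c)b_m\big)d_{m+1}+\varepsilon b_m.
\end{aligned} \tag{3.11}$$

Taking the inner product of $g_{m+1}-g^*-b_mu$ with $g_{m+1}-g^*$ therefore gives

$$d_{m+1}^2-b_m\langle u,g_{m+1}-g^*\rangle\le\big(1-(1-c)b_m\big)d_{m+1}^2+\varepsilon b_md_{m+1}.$$

We cancel $d_{m+1}^2$ and divide by $b_m$:

$$(1-c)\,d_{m+1}^2\le\varepsilon d_{m+1}+\langle u,g_{m+1}-g^*\rangle. \tag{3.12}$$

In particular, $d_{m+1}\le(\varepsilon+\|u\|)/(1-c)$. By (3.10), $t_m$ and $k_m$ are bounded along $I$, so $g_{m+1}-k_m=b_m(f(k_m)-k_m)\to0$. By (3.10) again,

$$0\le\|t_m-g^*\|-\|k_m-g^*\|\le\|g_{m+1}-k_m\|+\varepsilon b_m\to0.$$

The left side of (3.5) thus tends to zero, whence $t_m-k_m\to0$ and $t_m-h_m\to0$. Consequently $g_{m+1}-h_m\to0$. By Lemma 3.4, every weak subsequential limit of the bounded sequence $\{g_{m+1}\}_{m\in I}$ lies in $S_D$. Hence (3.7) gives $\limsup\,\langle u,g_{m+1}-g^*\rangle\le0$.

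Now (3.12) yields $(1-c)\ell^2\le\varepsilon\ell$. By (3.9), $\limsup_{n\to\infty}d_n\le\varepsilon/(1-c)$. Since $\varepsilon>0$ was arbitrary, $g_n\to g^*$. $\square$

By Remark 3.2, alternative (a) contains [14, Theorem 3.6], with quasimonotonicity as used in its proof and without the lower bound on $b_m$.

## 4 Applications and examples

### 4.1 Application to operators that are quasimonotone on the feasible set

**Corollary 4.1** *Assume $(A_1)$–$(A_6)$. The conclusion of Theorem 3.5 holds in each of the following situations:*

*(i) $M$ is pseudomonotone on $\Psi$;*

*(ii) $M$ is quasimonotone on $\Psi$ and has no zero in $\Psi$, and $\Psi$ lies in no closed hyperplane (for instance, $\Psi$ has an interior point).*

*Proof* We verify $(A_7)$(b), for which it suffices to show $S\subset S_D$. In (i) this follows from the definition.

For (ii) we repeat a classical argument (cf. [7]). Let $z\in S$. The function $\langle Mz,\cdot-z\rangle$ is nonnegative on $\Psi$ and does not vanish identically there, so it is positive at some $x\in\Psi$. For $y\in\Psi$ and $s\in(0,1)$, the point $y_s=(1-s)y+sx$ satisfies $\langle Mz,y_s-z\rangle>0$. Hence $\langle My_s,y_s-z\rangle\ge0$, and $s\downarrow0$ gives $z\in S_D$. $\square$

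Part (i) allows $M$ to vanish. It therefore covers the operator $Mg=A^T(Ag-d)$ on $\Psi=\mathbb R^n$ from [14, Sect. 4.1], for which the solutions are exactly the zeros of $M$.

### 4.2 Examples concerning the hypotheses

The first example shows that quasimonotonicity on $\Psi$, together with $Mg\neq0$ on $H$, cannot replace $(A_7)$.

*Example 4.2* Let $H=\mathbb R^2$, $\Psi=[-1,1]\times\{0\}$ and $M(x,y)=(|x|,1)$. This is a planar variant of a one-dimensional example in [11]. The operator is Lipschitz continuous and never vanishes. It is quasimonotone on $\Psi$, since $|x|(x'-x)>0$ implies $|x'|(x'-x)\ge0$. Moreover, $S_D=\{(-1,0)\}$.

Take $f=0$, $g_0=g_1=(1,0)$, and

$$\tau_1=\mu=\tfrac12,\quad\rho=1,\quad\eta=\tfrac32,\quad p_m=1,\quad q_m=\psi_m=0,$$

$$b_m=(m+1)^{-1},\quad a_m=(m+1)^{-2},\quad\xi_m=(m+1)^{-3}.$$

All of $(C_1)$–$(C_7)$ in [14] hold, apart from the contradictory lower bound on $b_m$. If $\tau_m=\frac12$ and $t_m=(x,0)$ with $0<x\le1$, then

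$$h_m=(\tfrac x2,0),\quad v_m=(\tfrac x4,0),\quad\delta_m=2,\quad Z_m=\mathbb R\times[0,\infty),$$

$$k_m=P_{Z_m}(\tfrac x2,-1)=(\tfrac x2,0),\quad\tau_{m+1}=\tfrac12.$$

By induction, $g_{m+1}=\frac12(1-a_m)(1-b_m)g_m$ for all $m\ge1$. The stopping test of [14], namely $t_m=h_m$ or $Mt_m=0$, is never met. Nevertheless $g_m\to(0,0)\notin S_D$.

*Example 4.3* The condition $S=S_D$ in $(A_7)$(b) cannot be weakened if Theorem 3.5 is to hold for all admissible data. Indeed, let $z\in S\setminus S_D$, and take $f\equiv z$, $a_m=0$ and $g_0=g_1=z$. Lemma 2.2 gives $t_m=h_m=k_m=g_{m+1}=z$ for all $m$.

*Remark 4.4* Condition $(C_3)$ cannot be repaired by keeping $b_m\ge b>0$ and deleting $b_m\to0$. If $g_m\to g^*\in S_D$, then $k_m\to g^*$ by (3.5) and (3.8), neither of which uses $(A_3)$. Then (3.2) gives $b_m(f(k_m)-k_m)\to0$, and the lower bound forces $f(g^*)=g^*$. This is impossible when the fixed point of $f$ lies outside $S_D$.

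## 5 Conclusion

Under $(A_1)$–$(A_7)$, strong convergence of the method of Ofem et al. follows from a descent estimate, a perturbation in one fixed direction, and inequality (3.12) at the iterations of little progress. This proves their theorem for a consistent set of parameters when the operator is quasimonotone on $H$. When it is quasimonotone only on $\Psi$, the same proof applies if $S=S_D$, and the conclusion can fail otherwise.
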